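\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\Large Finite range of optimal controls governed by an obstacle problem and convergence of the discrete free boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed optimal control problems, with control cost $M>0$, governed by the zero-obstacle problem with mixed boundary conditions and heat transfer coefficient $\alpha\in(0,\infty]$. In every dimension $n$, each locally optimal control and its state vanish identically at distance greater than $C_nM^{1/4}$ from the boundary and from the support of the target, however large the data are. For the zero target and $n=2,3$ we prove a discrete counterpart, uniform in $h$ and $\alpha$, for mass-lumped linear elements on a class of non-obtuse meshes. For this scheme the supports of the discrete optimal states converge in Hausdorff distance and in measure when $(h,\alpha)\to(0,\infty)$, with a H\"older estimate in terms of $h$ and the $L^2$ error. This holds in polygons with nonnegative heat flux and in polyhedra without Neumann boundary, and needs no threshold and no assumption on the solution. We also give a negative answer to two open problems of Olgu\'in and Tarzia on the scheme without lumping.
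\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain whose boundary is split into disjoint parts $\Gamma_1$ and $\Gamma_2$, with $meas(\Gamma_1)>0$. Put $V=H^1(\Omega)$, $H=L^2(\Omega)$, $Q=L^2(\Gamma_2)$, $R=L^2(\Gamma_1)$, and
\[
a(u,w)=\int_\Omega\nabla u\cdot\nabla w\,dx,\qquad a_\alpha(u,w)=a(u,w)+\alpha(u,w)_R .
\]
Fix a constant $b>0$ and a heat flux $q\in Q$, and let $K_+=\{w\in V:w\ge0\}$. The state $u=u_{\alpha g}\in K_+$ of a control $g\in H$ is defined by
\begin{equation}\label{state}
a_\alpha(u,w-u)\ge(g,w-u)_H-(q,w-u)_Q+\alpha(b,w-u)_R\qquad\forall w\in K_+ .
\end{equation}
For $\alpha=\infty$ we drop the terms on $\Gamma_1$ and replace $K_+$ by $K=\{w\in K_+:w=b\text{ on }\Gamma_1\}$.

\medskip\noindent Problem $(P_\alpha)$: minimize over $g\in H$ the functional
\begin{equation}\label{cost}
J_\alpha(g)=\frac12\|u_{\alpha g}-z_d\|_H^2+\frac M2\|g\|_H^2 .
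\end{equation}
The target is $z_d=0$, except in Section 3.1, where $z_d\in H$ is arbitrary. For $z_d=0$ the optimal control is unique \cite{BT}.

Olgu\'in and Tarzia \cite{OT} discretized $(P_\alpha)$ and proved that optimal controls and states converge when $h\to0$ and $\alpha\to\infty$. Since \eqref{state} is a free boundary problem, two questions remain. Where does the optimal state vanish? Does the finite element solution find this set?

The classical tools do not answer them. The compact support theorem of Brezis \cite{Br} and the estimates for discrete free boundaries of Brezzi and Caffarelli \cite{BC} and Nochetto \cite{No} rest on a strictly negative load. Here the load is the optimal control, which is zero on the coincidence set. The optimality system \cite{Mi} is an obstacle problem of fourth order, related to the plate problem of \cite{CF}; see \cite{CW} for the reduction to a state-constrained problem. Both of its multipliers vanish in the interior of the coincidence set, so strict complementarity fails there completely. Compact support results of higher order, such as \cite{Be}, use a sublinear absorption term, whereas ours is linear. In the regularity theory of \cite{Al}, the thickness of the positivity set is an assumption. The error estimates of \cite{MT} concern norms of states and controls, which by themselves do not bound their supports.

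We prove the following results.
\begin{enumerate}
\item[A.] For every $n$, every target and every local minimizer of \eqref{cost}, the control and the state vanish at distance greater than $C_nM^{1/4}$ from $\partial\Omega\cup\supp z_d$. The constant depends only on $n$, and the exponent is sharp (Theorem \ref{TA}).
\item[B.] Let $z_d=0$ and $n=2,3$. For the mass-lumped scheme on meshes satisfying hypothesis (M) of Section 2, the discrete optimal control and state vanish at distance greater than $C(M^{1/4}+h)$ from $\partial\Omega$. For $n=2$, $\partial\Omega$ can be replaced by $\overline\Gamma_1\cup\supp q^-$ (Theorem \ref{TB}).
\item[C.] For the same scheme, if $n=2$ and $q\ge0$, or if $n=3$ and $\Gamma_2=\emptyset$, the supports of the discrete optimal states converge in Hausdorff distance and in measure. This holds when $(h,\alpha)\to(0,\infty)$, and when $h\to0$ with $\alpha$ large and fixed (Theorem \ref{TC}).
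\end{enumerate}
Thus the obstacle makes optimal controls sparse, although the cost has no $L^1$ term as in \cite{Sta}. Without the obstacle, the optimal state would be analytic off $\supp z_d$.

The main step is a pointwise bound of the optimal state by the optimal control (Lemmas \ref{Lkey} and \ref{Lkeyh}). It prevents the positivity set from having long tails of small amplitude.

In Section 2 we answer the two open problems of \cite{OT} and introduce the lumped scheme. In Section 3 we prove A and B, and in Section 4 we prove C.

\section{Properties of the discrete problems}

Let $n\in\{2,3\}$, let $\Omega$ be a Lipschitz polygon or polyhedron, and consider simplicial meshes of size $h$ for which $\overline\Gamma_1$ is a union of faces. Let $V_h$ be the space of continuous piecewise linear functions, with nodes $i\in\mathcal N$ and nodal basis $\varphi_i$. We identify functions in $V_h$ with their nodal vectors.

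\subsection{The two open problems}

In \cite{OT} the discrete state $u_h(g)$ solves \eqref{state} with $K_+\cap V_h$ in place of $K_+$. Given $g_1,g_2\in H$ and $t\in[0,1]$, put
\[
u_3=tu_h(g_1)+(1-t)u_h(g_2),\qquad u_4=u_h(tg_1+(1-t)g_2).
\]
The open problems (3.4) and (3.5) of \cite{OT} ask whether one always has
\[
\text{(O1)}\quad u_4\le u_3\ \text{ in }\Omega,\qquad\qquad\text{(O2)}\quad\|u_4\|_H\le\|u_3\|_H .
\]

\begin{theorem}\label{Topen}
Let $\alpha<\infty$ and $A_{ij}=a_\alpha(\varphi_i,\varphi_j)$.

a) (O1) holds for all $g_1,g_2,t$ if and only if $A_{ij}\le0$ for all $i\ne j$.

b) (O2) fails if there are distinct nodes $i,j,k$ such that $A_{ij}>0$, $A_{ik}\le0$, and $k$ shares an element with $i$ but not with $j$.
\end{theorem}

\begin{proof}
The state for the load vector $F$ is characterized by $u\ge0$, $\xi=Au-F\ge0$ and $u\cdot\xi=0$. Every $F$ is produced by some $g\in V_h$.

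The sufficiency in a) is classical. Let the off-diagonal entries be nonpositive, $w\ge0$ and $Aw\ge F$. The vector $z=(u-w)^+$ satisfies $z\cdot Az\le z\cdot A(u-w)\le0$, so $z=0$. Thus
\begin{equation}\label{least}
w\ge0,\quad Aw\ge F\quad\Longrightarrow\quad u\le w ,
\end{equation}
and $w=u_3$ gives (O1).

Now let $A_{ij}>0$, and let $I$ be a set of nodes containing $i$ but not $j$. Let $z$ be supported in $I\cup\{j\}$, with $z_j=1$ and $Az=0$ on $I$. Then $s=(Az)_j=z\cdot Az>0$. Take nonnegative vectors $u^0$ and $\xi^0$ whose supports are exactly $I$ and the complement of $I\cup\{j\}$. For small $\varepsilon>0$, the loads $Au^0-\xi^0\pm\varepsilon se_j$ have states $u^0+\varepsilon z$ and $u^0$. With $t=1/2$ we get
\[
u_4=u^0,\qquad u_3=u^0+\varepsilon z/2 .
\]
For $I=\{i\}$ we have $z_i<0$, so (O1) fails. In b), take $I=\{i,k\}$. Then $z_i<0$ and $z_k\le0$, whence $(\varphi_k,z)_H<0$. If $u^0$ is close to $\varphi_k$ and $\varepsilon$ is small, (O2) fails.
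\end{proof}

\noindent\textbf{Remark 1}: By a), (O1) fails on every mesh when $\alpha$ is large. For an example, let $\Omega$ be a square and $\Gamma_1$ its lower side. Divide $\Omega$ into at least four squares of side $s$, cut by diagonals of direction $(1,1)$. On the edges of $\Gamma_1$ we have $A_{ij}=-1/2+\alpha s/6$, and all other off-diagonal entries are nonpositive. Taking $j=i+(s,0)$ and $k=i+(0,s)$, we see that each of (O1) and (O2) holds if and only if $\alpha s\le3$.

\subsection{The lumped scheme}

Mass lumping restores \eqref{least} for all $\alpha$ under the following hypothesis, which we assume from now on.

\medskip\noindent(M) \emph{The meshes are shape regular and quasi-uniform. For a fixed $\vartheta>0$, each angle (dihedral angle if $n=3$) either equals $\pi/2$ or is at most $\pi/2-\vartheta$.}

\medskip\noindent Examples are the uniform refinements of a non-obtuse planar triangulation and the Kuhn triangulations of a union of grid cubes.

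Put $m_i=\int_\Omega\varphi_i$ and $(\phi,\psi)_h=\sum_im_i\phi_i\psi_i$. Define $(\cdot,\cdot)_{R,h}$ in the same way with the weights $\int_{\Gamma_1}\varphi_i$. Problem $(P_{h\alpha})$ is obtained from \eqref{state} and \eqref{cost}, with $z_d=0$, by taking states and controls in $V_h$ and using these products in place of those of $H$ and $R$. We write $(g_{h\alpha},u_{h\alpha})$ for its optimal pair, and $(g_{0\alpha},u_{0\alpha})$ for that of $(P_\alpha)$.

For distinct nodes put $c_{xy}=-a(\varphi_x,\varphi_y)\ge0$, and write $x\sim y$ if $c_{xy}>0$. In that case $c_{xy}$ is comparable to $h^{n-2}$. At every node, including boundary nodes, define
\[
\Delta_h\phi(x)=m_x^{-1}\sum_{y\sim x}c_{xy}\,(\phi(y)-\phi(x)).
\]
Finally, put $\kappa=1/M$ and
\begin{equation}\label{S}
S=\overline\Gamma_1\cup\supp q^-\quad\text{if }n=2,\qquad S=\partial\Omega\quad\text{if }n=3 .
\end{equation}

\begin{lemma}\label{Lsys}
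$(P_{h\alpha})$ has a unique solution. The functions $u=u_{h\alpha}$ and $v=-g_{h\alpha}$ are nonnegative. At interior nodes,
\begin{equation}\label{D1}
\Delta_hu=v,\qquad\Delta_hv\ge-\kappa u .
\end{equation}
If $u(x)>0$, and $x$ is interior or $\dist(x,S)>h$, then
\begin{equation}\label{D2}
\Delta_hu(x)\ge v(x)>0,\qquad\Delta_hv(x)=-\kappa u(x).
\end{equation}
If $\dist(x,S)>h$ and $u$ vanishes at $x$ and at its neighbours, then $v(x)=0$.
\end{lemma}

\begin{proof}
Let $A$ be the matrix of the scheme and $F$ its load for $g=0$. If $\alpha=\infty$ we eliminate the nodes on $\overline\Gamma_1$, where an optimal control is zero. For $u\ge0$ put
\[
v(u)_i=m_i^{-1}(F-Au)_i^+,\qquad\Psi(u)=\tfrac12\|u\|_h^2+\tfrac M2\|v(u)\|_h^2 .
\]
A control with state $u$ costs at least $\Psi(u)$, with equality only if it equals $-v(u)$. By \eqref{least}, the control $-v(u)$ costs at most $\Psi(u)$ for every $u\ge0$. Hence the optimal state is the unique minimizer over $u\ge0$ of the strictly convex $C^1$ function $\Psi$, and $v=v(u)$.

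The first-order condition is $m_iu_i-M(Av)_i\ge0$, with equality where $u_i>0$. Off $\overline\Gamma_1$ we have $v=(\Delta_hu-q_h)^+$, where $q_h(i)=(q,\varphi_i)_Q/m_i$. There the state system also gives $\Delta_hu=v+q_h$ where $u>0$. Now $q_h=0$ at interior nodes, $q_h\ge0$ where $\dist(\cdot,S)>h$, and $\Delta_hu\ge0$ where $u=0$. This gives all the assertions; in \eqref{D2}, $v(x)>0$ because $v\ge0$ and $\Delta_hv(x)<0$.
\end{proof}

The convergence theorems of \cite{BT,OT} carry over to this scheme.

\begin{lemma}\label{Lconv}
If $(h,\alpha)\to(0,\alpha_*)$, with $h\ge0$ and $\alpha_*\in(0,\infty]$, then $g_{h\alpha}\to g_{0\alpha_*}$ and $u_{h\alpha}\to u_{0\alpha_*}$ in $H$.
\end{lemma}

\begin{proof}
The state minimizes $\frac12a(w,w)+\frac\alpha2\|w-b\|_{R,h}^2-(g,w)_h+(q,w)_Q$. The lumped norms dominate the exact ones, and $|(g,w)_h-(g,w)_H|\le Ch\|g\|_H\|\nabla w\|_H$. Suppose that the controls converge weakly to $g$. Comparison with $w=b$ bounds the states in $V$, and the energies are lower semicontinuous along weakly convergent sequences. Lipschitz functions are dense in $K_+$ and in $K$, and the energies of their interpolants converge. So the states converge to $u_{\alpha_*g}$ weakly in $V$ and strongly in $H$.

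The optimal controls are bounded, by comparison with $g=0$. Comparison with interpolants of continuous controls shows that every weak limit point minimizes $J_{\alpha_*}$, and that the optimal values converge. Therefore the norms of the controls converge too.
\end{proof}

\section{Results of localization}

We write $\langle\phi\rangle_B$ for the mean value of $\phi$ on $B$.

\subsection{The continuous problem}

\begin{theorem}\label{TA}
There is a constant $C_n$, depending only on $n$, with the following property. Let $z_d\in H$ and $\alpha\in(0,\infty]$, and let $g$ be a local minimizer of \eqref{cost}. Then $g$ and $u_{\alpha g}$ vanish in
\[
\{x\in\Omega:\ \dist(x,\partial\Omega\cup\supp z_d)>C_nM^{1/4}\}.
\]
\end{theorem}

In this subsection constants depend only on $n$. Put $u=u_{\alpha g}$, $v=-g$, $O=\Omega\setminus\supp z_d$, $D=O\cap\{u>0\}$ and $O_\rho=\{x\in O:\dist(x,\partial O)>\rho\}$.

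\begin{lemma}\label{Lopt}
In $O$, the function $u$ is $C^1$, $v$ is locally bounded, and
\begin{equation}\label{sys}
\Delta u=v,\qquad\Delta v=\mu-\kappa u,
\end{equation}
where $\mu\ge0$ is a measure that vanishes in $D$. For the upper semicontinuous representative of $v$, we have $\liminf_{x\to x_0}v(x)\ge0$ at every zero $x_0\in O$ of $u$.
\end{lemma}

\begin{proof}
We have $u\in H^2_{loc}(\Omega)$ and $\xi:=-\Delta u-g=-g\chi_{\{u=0\}}\ge0$ in $\Omega$ \cite{KS}. If $\eta\in C_c^\infty(\Omega)$ and $0\le\eta\le1$, the control $g+\eta\xi$ has the same state as $g$. Local optimality therefore gives $\xi=0$.

By the optimality conditions of Mignot \cite[Prop.~4.1]{Mi} (see also \cite[Thm.~2.8]{CW}), $v\in V$ and $v\ge0$ quasi-everywhere on $\{u=0\}$. Moreover, $a(v,\phi)\le\kappa(u-z_d,\phi)_H$ for every compactly supported $\phi\in V$ that is nonnegative quasi-everywhere on $\{u=0\}$. Hence $\mu\ge0$. Take $\phi=-\eta\min\{v^-/\varepsilon,1\}$ with $0\le\eta\in C_c^\infty(O)$ and let $\varepsilon\to0$. We find that $v^-$ is subharmonic in $O$.

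So $v$ is locally bounded below. By \eqref{sys}, first $u$ and then $v$ are locally bounded above. Thus $u\in C^1$, $D$ is open, and $\mu=0$ in $D$. Locally $v$ is a bounded subharmonic function plus a smooth one, so every point is a Lebesgue point of $v$. If $u(x_0)=0$, then
\[
0\le\langle u\rangle_{\partial B_r(x_0)}=\frac{r^2}{2n}\,(v(x_0)+o(1)).
\]
Hence $v(x_0)\ge0$ and $\langle v^-\rangle_{B_r(x_0)}\to0$. Since $v^-$ is subharmonic, it tends to zero at $x_0$.
\end{proof}

Only Lemma \ref{Lopt} is used below. After a dilation we may assume $\kappa=1$. The next lemma uses Bernstein's method; see \cite{FWX} for related inequalities for fourth-order equations.

\begin{lemma}\label{Lgrad}
a) In $D\cap O_\rho$ we have $|\nabla u|^2\le Cu\,(v+C\rho^{-2}u)$.

b) There is $\rho_0$ such that $v\ge0$ in $O_{\rho_0}$.
\end{lemma}

\begin{proof}
a) We only use $\Delta v\le0$ in $D$, so we may take $\rho=1$ and prove the estimate at $0\in D\cap O_1$. Put
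\[
U=u+\varepsilon,\qquad m=|\nabla u|^2/U,\qquad E=D^2u-\nabla u\otimes\nabla u/U .
\]
In $D$ we have $\operatorname{tr}E=v-m$ and
\[
U\nabla m=2E\nabla u+m\nabla u,\qquad U\Delta m=2|E|^2+2\nabla u\cdot\nabla v-mv .
\]
For large $k$ and $L$, let $\zeta=L(1-|x|^2)^{-2}$, $G=\zeta U$ and $\Phi=m-kv-G$. By Lemma \ref{Lopt}, $\Phi$ is negative near $\partial(D\cap B_1)$.

Suppose that $\Phi$ has a positive maximum in $D\cap B_1$, and put $Y=m+|v|$ at that point. There $0<G<m-kv$. Thus $v<m/k$, $G\le kY$ and $|E|\ge(m-v)/\sqrt n\ge Y/(2\sqrt n)$. Also $k\nabla v=\nabla m-\nabla G$. Since $|\nabla\zeta|\le CL^{-1/2}\zeta^{3/2}$ and $|\Delta\zeta|\le CL^{-1}\zeta^2$, we obtain
\[
0\ge U\Delta\Phi\ge2|E|^2-\frac4kY|E|-mv-G\Big(v+\frac{2m}k\Big)-Ck^2L^{-1/2}Y^2 .
\]
Here $mv\le Y^2/k$. If $v+2m/k>0$, then $G\le3m$, so in all cases $G(v+2m/k)\le9Y^2/k$. Choosing first $k$ and then $L$ large makes the right side positive, a contradiction. Hence $\Phi(0)\le0$, and we let $\varepsilon\to0$.

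b) Let $0\in D\cap O_{2\rho}$. By a), $-v\le C_0\rho^{-2}u$ in $D\cap\overline B_\rho$. So $\Phi=-v-C_0\rho^{-4}|x|^2u$ has nonpositive upper limits on $\partial(D\cap B_\rho)$. At a positive maximum we would have $v<0$, hence $|\nabla u|\le Cu/\rho$ by a), and therefore $\Delta\Phi\ge(1-C\rho^{-4})u$. This is impossible for large $\rho$, so $v(0)\ge0$. At the zeros of $u$ we use Lemma \ref{Lopt}.
\end{proof}

We shall use the following identity of Almansi type. If $\ell(x)=\ell_0+\ell_2|x-x_0|^2$ and $N\in\mathbb R$, then
\begin{equation}\label{alm}
\Delta(\ell v-2\nabla\ell\cdot\nabla u+Nu)=\ell\,\Delta v+\big(N+(2n-8)\ell_2\big)v .
\end{equation}

\begin{lemma}\label{Lkey}
There is $\rho_1$ such that $u+|\nabla u|\le Cv$ in $O_{\rho_1}$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lgrad} it suffices to bound $u$. Let $\varepsilon>0$ be small and $\rho_1=\rho_0+4+1/\varepsilon$. By translation and homogeneity, we have to bound $v(0)$ from below when $0\in O_{\rho_1}$, $u(0)=1$ and $v(0)\le\varepsilon$. In $B_4$ we have $v\ge0$ and
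\begin{equation}\label{g2}
|\nabla u|^2\le Cu(v+\varepsilon^2u),\qquad4|\nabla u|\le\tfrac14v+(N-1)u ,
\end{equation}
where $N\ge2n$ is independent of $\varepsilon$.

\emph{Step 1: if $y\in D\cap\overline B_2$ and $v(y)\le8Nu(y)$, then $u(y)\le3$.} For $\lambda>0$ put
\[
\eta=\Big(1-\frac v{\lambda u(y)}-4\Big(\frac u{u(y)}-1\Big)^2\Big)^+\le1 .
\]
Where $\eta>0$ we have $u(y)/2<u<3u(y)/2$ and $v<\lambda u(y)$. In particular, $\eta$ vanishes near the zeros of $u$. By \eqref{g2} and Kato's inequality, $\Delta\eta\ge-C(\lambda+\varepsilon^2)$ in $B_4$. Hence, for $B_s(y)\subset B_3$,
\[
\langle\eta\rangle_{B_s(y)}\ge1-\frac{v(y)}{\lambda u(y)}-C(\lambda+\varepsilon^2)s^2 .
\]
With $\lambda=32N$ and a small fixed $s$, this gives $|B_3\cap\{u>u(y)/2\}|\ge c$. With $0$ in place of $y$, $\lambda=\sqrt\varepsilon$ and $s=3$, it gives $|B_3\cap\{u\ge3/2\}|\le C\sqrt\varepsilon$. If $\varepsilon$ is small, then $u(y)/2<3/2$.

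\emph{Step 2: $v\le C$ in $B_1$.} Fix $x_0\in B_1$. In $\overline B_1(x_0)$ put
\[
\ell=\tfrac12-|x-x_0|^2,\qquad W=\ell v+4(x-x_0)\cdot\nabla u+Nu,\qquad W_0=\sup W^+<\infty .
\]
By \eqref{g2},
\begin{equation}\label{Wb}
(\ell-\tfrac14)v+u\le W\le(\ell+\tfrac14)v+2Nu .
\end{equation}
So $\ell u\le\frac12W+\frac38v$, and \eqref{alm} gives $\Delta W\ge\ell\mu-W_0/2$. Therefore $W^++W_0|x-x_0|^2/(4n)$ is subharmonic in the open set where $\ell>0$ or $u>0$. At the remaining points $W^+$ is continuous and equal to zero, so the sub-mean value inequality holds there as well. The maximum principle yields
\[
W_0\le\sup_{\partial B_1(x_0)}W^++W_0/(4n).
\]
If $W(y)>0$ at a point of this sphere, \eqref{Wb} gives $v(y)<8Nu(y)$. Then $W(y)\le6N$ by Step 1. Thus $v(x_0)\le2W_0\le24N$.

\emph{Step 3.} Now \eqref{g2} gives $|\nabla\sqrt u|\le C(1+\sqrt u)$ in $D\cap B_1$. So $u>0$ in $\overline B_c$ for some $c>0$. In this ball $-\Delta v=u$, $v\ge0$, and $u$ is subharmonic. Green's formula gives $v(0)\ge c^2/(2n)$.
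\end{proof}

\begin{proof}[Proof of Theorem \ref{TA}]
We argue as in Caffarelli's nondegeneracy lemma. Suppose that $0\in D\cap O_{\rho_1+\rho}$, and put $W=|x|^2v-4x\cdot\nabla u-2nu$. By \eqref{alm}, $W$ is superharmonic in $D\cap B_\rho$. Its lower limits at the zeros of $u$ are nonnegative. On $\partial B_\rho$, Lemma \ref{Lkey} gives $W\ge(\rho^2-C\rho-C)v\ge0$ if $\rho$ is large. This contradicts $W(0)<0$. So $u=0$, and hence $v=0$, in $O_{\rho_1+\rho}$. Undoing the dilation gives the factor $M^{1/4}$.
\end{proof}

\noindent\textbf{Remark 2}: The exponent is sharp. Let $\Omega=(0,1)^n$, let $\Gamma_1$ be the face $x_1=0$, and let $q=0$, $z_d=0$, $\alpha=\infty$. Let $t_0\approx2.365$ be the first positive root of $\tan t=-\tanh t$, and put $t=(t_0-x_1/(\sqrt2M^{1/4}))^+$. For small $M$, a multiple of $\cosh t\sin t-\sinh t\cos t$ satisfies the optimality conditions of this convex problem. Its support has width $\sqrt2\,t_0M^{1/4}$.

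\subsection{The discrete problem: interior estimates}

\begin{theorem}\label{TB}
Assume (M), and let $S$ be given by \eqref{S}. There is $C$, depending only on $\Omega$ and the constants in (M), such that the optimal pair of the lumped problem $(P_{h\alpha})$ vanishes in
\[
\{x\in\overline\Omega:\ \dist(x,S)>C(M^{1/4}+h)\}.
\]
\end{theorem}

The proof does not use the pointwise identities of Section 3.1. Until the end of Section 3, constants depend only on $\Omega$ and (M), and $u,v$ are as in Lemma \ref{Lsys}. Now $B_r(x)$ is the set of nodes at distance less than $r$ from $x$, and means are taken with the weights $m_i$. Let $D$ be the set of nodes where $u>0$. On $D$ put
\[
f=u/v\in(0,\infty],\qquad\delta=\dist(\cdot,\partial\Omega),\qquad d=\min\{\delta,\dist(\cdot,\mathcal N\setminus D)\}.
\]

We first recall the linear estimates that we need. By (M), $h$ times the graph distance is comparable to the Euclidean distance, the positive edge weights are comparable to each other, and the graph energy of $\phi$ is $a(\phi,\phi)$. So volume doubling and the Poincar\'e inequality hold uniformly in $h$, and the De Giorgi--Nash--Moser theory on graphs applies \cite{De}; see also \cite{AC}. It gives $K_0\ge2$ such that, for $\phi\ge0$, a constant $F\ge0$, $p>0$ and concentric balls with $r\ge h$, which may meet $\partial\Omega$,
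\begin{align}
\Delta_h\phi\ge-F\text{ in }B_{K_0r}\quad&\Longrightarrow\quad\max_{B_r}\phi\le C_p\big(\langle\phi^p\rangle_{B_{K_0r}}^{1/p}+r^2F\big),\label{sub}\\
\Delta_h\phi\le F\text{ in }B_{K_0r}\quad&\Longrightarrow\quad\langle\phi\rangle_{B_r}\le C\big(\min_{B_r}\phi+r^2F\big).\label{sup}
\end{align}
At interior nodes $\Delta_h$ annihilates affine functions, so $|\Delta_h\eta|\le C\|D^2\eta\|_\infty$ for smooth $\eta$. Suppose that $B_{3K_0r}$ consists of interior nodes and that $\Delta_h\phi\le0$ there. Testing with a cutoff function and using \eqref{sup}, we get
\begin{equation}\label{mass}
r^2\langle|\Delta_h\phi|\rangle_{B_r}\le C\min_{B_r}\phi .
\end{equation}
Finally, let $z$ vanish outside a ball $B_r$ of interior nodes. Since $c_{xy}\ge0$ and $n\le3$, Stampacchia's truncation argument \cite{St}, applied to nodal values, gives
\begin{equation}\label{stamp}
\max|z|\le Cr^2\langle|\Delta_hz|^2\rangle_{B_r}^{1/2}.
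\end{equation}

\begin{lemma}\label{LW}
There is $\theta\in(0,1/4)$ such that, if $x\in D$ is interior and $0<r\le\theta d(x)$, then on $B=B_r(x)$
\[
\max_Bv\le C\min_Bv,\qquad\max_Bu\le C\big(\min_Bu+r^2v(x)\big),\qquad\kappa r^2f(x)\le C .
\]
If also $r\ge h$, there is $y\in D$ with $|y-x|\le2r$, $v(y)\le Cv(x)$ and $f(y)\ge f(x)+cr^2$.
\end{lemma}

\begin{proof}
If $B=\{x\}$, the three inequalities follow from \eqref{D2}. Otherwise $r\ge ch$, and for small $\theta$ we may replace $r$ by $\max\{r,h\}$. Apply \eqref{sup} and \eqref{mass} to $v$ on $B'=B_{K_0^2r}(x)$:
\[
\langle v\rangle_{B'}+\kappa r^2\langle u\rangle_{B'}\le C\min_Bv .
\]
Applying \eqref{sub} first to $u$ and then to $v$ gives the third and the first inequality. The second follows from \eqref{sub}, \eqref{sup} and the first inequality on a larger ball.

For the last claim, put $w=u-f(x)v$. In $B$ we have $\Delta_hw\ge v\ge cv(x)$. For a small $c'>0$, the function $w-c'v(x)|\cdot-x|^2$ is therefore subharmonic in $B$, and it vanishes at $x$. So it is nonnegative at some node $y\notin B$ adjacent to $B$. There $v(y)\le Cv(x)$, because $v$ is nonnegative and superharmonic in $B$. Hence $w(y)\ge c'r^2v(x)\ge cr^2v(y)$.
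\end{proof}

The next lemma is the discrete form of the main estimate. Its proof builds a truncated copy of the optimal state and bounds the cost of that copy.

\begin{lemma}\label{Lkeyh}
Let $x\in D$ be interior and $\varrho(x)=\min\{\sqrt{f(x)},\delta(x)\}$. Then $d(x)\ge c\varrho(x)$. Moreover, on $B_{c\varrho(x)}(x)$ the ratios $u/u(x)$ and $v/v(x)$ lie between $1/C$ and $C$.
\end{lemma}

\begin{proof}
The second claim follows from the first and Lemma \ref{LW}, after reducing $c$. For the first, it suffices to show that $f(x)\le Cd(x)^2$ when $K_1d(x)\le\delta(x)$, where $K_1$ is a large constant.

Normalize $d(x)=1$ and $u(x)=1$, so that $h\le C$. There is a node $x_0\notin D$ with $|x_0-x|=1$. Put $\varepsilon=v(x)$, $E=B_\theta(x)$ and $B=B_{K_1}(x)$. We must bound $\varepsilon$ from below. If $\varepsilon$ is small, Lemma \ref{LW} gives $u\ge c$ and $v\le C\varepsilon$ on $E$. Define $\zeta$ and $z$ by
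\begin{align*}
-\Delta_h\zeta&=\chi_E\ \text{ in }B,&\zeta&=0\ \text{ elsewhere},\\
-\Delta_hz+(v/u)z&=\chi_E\ \text{ in }B\cap D,&z&=0\ \text{ elsewhere}.
\end{align*}
By the maximum principle and \eqref{stamp}, $0\le z\le\zeta\le C$. Since $\sum_Em_i\ge c$, \eqref{mass} gives $\zeta(x_0)\ge c$.

In $(B\cap D)\setminus E$, the functions $z$ and $u$ solve the same equation. On $E$ we have $z\le C_*u$ for a constant $C_*$. Hence $z\le C_*u$ everywhere. Put $F=\Delta_hz+\chi_E$. On $B\cap D$ we have $F=vz/u$. On $B\setminus D$, \eqref{D1} gives $0\le F\le C_*\Delta_hu=C_*v$. Thus
\[
0\le F\le C_*v\quad\text{in }B .
\]
Next, $(v,\Delta_hz)_h=(\Delta_hv,z)_h\le0$, and $\Delta_hz\ge0$ outside $B$. Therefore
\[
\sum_Bm_iF_i^2\le C_*\sum_Bm_iv_iF_i\le C_*\sum_Em_iv_i\le C\varepsilon .
\]
By \eqref{stamp}, $\zeta-z\le C\sqrt\varepsilon$. Since $z(x_0)=0$, we conclude that $\varepsilon\ge c$.
\end{proof}

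\subsection{The discrete problem: estimates up to the boundary}

Away from $\partial\Omega$, Lemmas \ref{LW} and \ref{Lkeyh} let us increase $f$ by a fixed factor in a step of length comparable to $\sqrt f$. We now extend this up to $\Gamma_2\setminus S$, where the state may touch the obstacle on an arbitrary set. The argument is related to the Carleson estimate of \cite{CFMS}.

Let $x\in D$ and $\dist(x,S)>h$. Three elementary facts follow from \eqref{D1} and \eqref{D2}.
\begin{enumerate}
\item[(E1)] If $y\sim x$, then $v(y)\le Cv(x)$.
\item[(E2)] If $y\sim x$ is interior, then $u(x)\le C(u(y)+h^2v(x))$.
\item[(E3)] If $0\le\lambda\le f(x)$ and $w=u-\lambda v$, then $\Delta_hw(x)\ge v(x)$. So some $y\sim x$ satisfies $w(y)\ge w(x)+ch^2v(x)$.
\end{enumerate}
In particular, $(u-\lambda v)^+$ is subharmonic where $\dist(\cdot,S)>h$, for every $\lambda\ge0$.

Since $\Omega$ is Lipschitz, there are $C_A\ge2$ and $r_\Omega>0$ with the following property. For each node $x$ and $h\le r\le r_\Omega$, there is a node $A_r(x)$ with $\delta(A_r(x))\ge r$ and $|A_r(x)-x|\le C_Ar$. We take $A_r(x)=x$ if $\delta(x)\ge r$. Put
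\[
\hat\delta=\delta+h,\qquad t(x,r)=\max\{1,r/\hat\delta(x)\},\qquad C_1=8C_A+\operatorname{diam}\Omega/r_\Omega .
\]

\begin{lemma}\label{LT}
Let $n=2$. There are $L\ge K_0$ and $N\ge1$ with the following property. Let $Lh\le r\le r_\Omega$, $y\in D$, $\dist(y,S)\ge r$ and $t=t(y,r)$. Let $A$ be a node with $\delta(A)\ge r$ and $|A-y|\le4C_Ar$. If $f(y)\ge Ct^{2N}r^2$, then
\[
u(y)\le Ct^Nu(A),\qquad v(A)\le Ct^Nv(y).
\]
\end{lemma}

\begin{proof}
We choose large constants $L_1$, $L_2$ and $L$, in this order, and go from $y$ to $A$ in three stages.

If $y$ is within $L_2h$ of a corner, apply (E3) repeatedly with $\lambda=f(y)/2$. Since $w$ increases strictly, after boundedly many steps we reach a node $y'$ that is not within $L_2h$ of a corner. There $u(y)=2w(y)\le2u(y')$, and $v(y')\le Cv(y)$ by (E1).

Next we move to a node with $\delta\ge L_1h$. Let $e$ be the inner normal of the nearby side, and consider the triangle at the current node into which $e$ points. Either both of its edges at this node have positive weight, or one of them does and the angle between them is at most $\pi/2-\vartheta$. In both cases an edge of the graph increases $\delta$ by at least $ch$. Boundedly many such steps suffice, and (E1) and (E2) apply to each.

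Finally, since $\Omega$ is Lipschitz, we can reach $A$ through at most $C\log(2t)$ nodes $y_i$ with $|y_{i+1}-y_i|<c\min\{\delta(y_i),r\}$, where $c$ is the constant of Lemma \ref{Lkeyh}.

As long as $f\ge r^2$, each step of the last two stages decreases $u$ and increases $v$ by at most a fixed factor. The hypothesis on $f(y)$ guarantees that $f\ge r^2$ along the whole path.
\end{proof}

For $n=3$ we put $L=K_0$. We call $r$ \emph{dyadic} if $r=2^kLh$ for an integer $k\ge0$.

\begin{lemma}\label{LB}
There are $\beta\in(0,1/4]$ and $N_1$ such that the following holds for every sufficiently large $\tau_0$. Let $r$ be dyadic, $x\in D$, $\dist(x,S)\ge C_1r$, and $f(x)\ge\lambda=\tau^2r^2$ with $\tau\ge\tau_0$. Put $A=A_r(x)$ and $t=t(x,r)$. Then:

i) there is $y\in D$ with $|y-x|\le C_Ar$, $\hat\delta(y)\ge\tau^{-\beta}r$ and $f(y)\ge(1-\tau^{-4})\lambda$;

ii) $f(A)\ge\tau r^2$, $\ u(x)\le Ct^{N_1}u(A)$ and $v(A)\le Ct^{N_1}v(x)$.
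\end{lemma}

\begin{proof}
For $n=3$ we have $A=x$, and we take $y=x$. Let $n=2$ and $\beta=1/(4N)$.

First suppose that i) holds for all dyadic radii up to $r$. Lemma \ref{LT}, applied from $y$ to $A$, gives $f(A)\ge c\tau^{-2N\beta}\lambda\ge\tau r^2$. Likewise $f(A_s(x))\ge\tau_0s^2$ for all dyadic $s\le r$. So Lemma \ref{LT} applies, with bounded $t$, from $A_s(x)$ to $A_{2s}(x)$ when $s<r$. It also applies from $x$ to $A_s(x)$ for the smallest dyadic $s\ge\min\{\hat\delta(x),r\}$. Combining at most $C\log(2t)$ such steps proves ii), with $C$ and $N_1$ independent of $\tau_0$.

We prove i) by induction on $r$. For $r=Lh$, take $y=x$, with $\tau_0^\beta\ge L$. Suppose that i), and hence ii), holds up to the radius $r/2$, and that i) fails for $x$, $r$ and $\lambda$. From i) at the radius $r/2$ we get $y_0\in D$ with
\[
|y_0-x|\le C_Ar/2,\qquad\hat\delta(y_0)\ge(2\tau)^{-\beta}r/2,\qquad f(y_0)\ge(1-\tau^{-4}/16)\lambda .
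\]
By Lemma \ref{LT}, $A\in D$ and $0<v(A)\le C\tau v(y_0)$. The function
\[
w=\big(u-(1-\tau^{-4})\lambda v\big)^+
\]
is subharmonic in $B=B_r(y_0)\subset B_{C_Ar}(x)$, and
\begin{equation}\label{low}
w(y_0)\ge\tfrac12\tau^{-4}\lambda v(y_0)\ge c\tau^{-5}\lambda v(A).
\end{equation}

Since i) fails, we have $u(A)\le\lambda v(A)$, and every $x'\in B$ with $w(x')>0$ satisfies $\hat\delta(x')<\tau^{-\beta}r$. For such a node, $f(x')\ge\lambda/2$ and $\dist(x',S)\ge C_1r/2$. Apply ii) to $x'$ at the radius $r/2$, and then Lemma \ref{LT} from $A_{r/2}(x')$ to $A$. We obtain
\[
w(x')\le u(x')\le C\,\big(r/\hat\delta(x')\big)^{N_1}\lambda v(A).
\]
Take $p=\min\{1/(2N_1),\beta/20\}$. For every $s>0$, the nodes with $\hat\delta\le sr$ form a fraction at most $Cs$ of $B$. Hence \eqref{sub} gives
\[
w(y_0)^p\le C\langle w^p\rangle_B\le C\tau^{-\beta/2}(\lambda v(A))^p .
\]
With \eqref{low}, this implies $\tau^{\beta/4}\le C$, which is false if $\tau_0$ is large.
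\end{proof}

\begin{lemma}\label{Lmove}
Fix $\tau_0$ sufficiently large. For every $T\ge\tau_0$ there are $c_T,C_T>0$ with the following property. If, in Lemma \ref{LB}, $\tau\le T$ and $h\le c_Tr$, then there is $x'\in D$ with
\[
|x'-x|\le2C_Ar,\quad\delta(x')\ge c_Tr,\quad f(x')\ge(1+c_T)\lambda,\quad v(x')\le C_Tt^{N_1}v(x).
\]
\end{lemma}

\begin{proof}
If $f(A)\ge\lambda$, take $y=A$. Otherwise $n=2$, and we take $y$ from Lemma \ref{LB} i). Then Lemma \ref{LT} gives
\[
v(y)\le2u(y)/\lambda\le C_Tu(A)/\lambda\le C_Tv(A).
\]
In both cases $v(y)\le C_Tt^{N_1}v(x)$ and $\varrho(y)\ge\tau^{-\beta}r/2$. By Lemma \ref{Lkeyh}, the last part of Lemma \ref{LW} applies at $y$ with the radius $c\tau^{-\beta}r\ge h$. It gives a node $x'$ with
\[
f(x')\ge(1-\tau^{-4}+c\tau^{-2-2\beta})\lambda ,
\]
where $c$ does not depend on $\tau_0$ or $T$. Since $2+2\beta<4$, this node has the required properties.
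\end{proof}

\begin{lemma}\label{Lchain}
Let $x\in D$. For $Ch\le s\le c\dist(x,S)$ there are nodes $x_s\in D$ such that
\[
|x_s-x|\le Cs,\qquad\delta(x_s)\ge cs,\qquad f(x_s)\ge\tau_0^2s^2,
\]
and $v(x_{s'})\le C(s'/s)^{N_2}v(x_s)$ for $s\le s'$, where $N_2$ is a constant.
\end{lemma}

\begin{proof}
Put $T=2\tau_0$. By (E1) and (E3), with $\lambda$ equal to the current value of $f$, one step in the graph can increase $f$ by $ch^2$. After boundedly many steps we reach $f\ge\lambda_0=C'h^2$, where $C'$ is as large as needed for Lemma \ref{Lmove}.

Now apply that lemma repeatedly. At step $j$, use $\lambda_j=(1+c_T)^j\lambda_0$ and the dyadic $r_j$ with $\tau_0\le\sqrt{\lambda_j}/r_j<T$. The total distance travelled up to step $j$ is at most $Cr_j$, so we can continue as long as $r_j\le c\dist(x,S)$. After the first application, the factor $t$ is bounded. Hence each further step multiplies $v$ by at most a constant. Take for $x_s$ the node reached at the first index $j\ge1$ with $\lambda_j\ge\tau_0^2s^2$.
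\end{proof}

\begin{proof}[Proof of Theorem \ref{TB}]
Let $x\in D$ and $s=c\dist(x,S)$. If $s\ge Ch$, Lemmas \ref{Lchain} and \ref{Lkeyh} give $f(x_s)\ge s^2$ and $d(x_s)\ge cs$. Then $\kappa s^4\le C$ by Lemma \ref{LW}. In all cases $\dist(x,S)\le C(M^{1/4}+h)$. This proves the claim for the state. The last assertion of Lemma \ref{Lsys} gives it for the control.
\end{proof}

\section{Convergence of the free boundaries}

For $h\ge0$, let $\Sigma_{h\alpha}\subset\overline\Omega$ be the support of $u_{h\alpha}$, and let $\mathcal F_{h\alpha}=\Omega\cap\partial\{u_{h\alpha}>0\}$ be the free boundary. We write $d_H$ for the Hausdorff distance. Fix $\alpha_*\in(0,\infty]$, and denote the objects with indices $(0,\alpha_*)$ by $u_*$, $g_*$, $\Sigma_*$ and $\mathcal F_*$. Constants may now depend on all the data and on $\alpha_*$. Consider the condition
\begin{equation}\label{pos}
u_*\ge c_*\ \text{ in }\ U=\{x\in\Omega:\dist(x,S)<2\sigma\},\quad\text{for some }c_*,\sigma>0 .
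\end{equation}

\begin{theorem}\label{TC}
Let $z_d=0$, and consider the lumped scheme under hypothesis (M).

a) If \eqref{pos} holds, there are $C,\gamma>0$ such that, for all $(h,\alpha)$ near $(0,\alpha_*)$, including $h=0$,
\begin{equation}\label{rate}
d_H(\Sigma_{h\alpha},\Sigma_*)+|\Sigma_{h\alpha}\triangle\Sigma_*|\le C\big(h+\|u_{h\alpha}-u_*\|_H\big)^\gamma .
\end{equation}
The right side tends to zero when $(h,\alpha)\to(0,\alpha_*)$. When $(h,\alpha)\to(0^+,\alpha_*)$, each point of $\Omega\cap\partial\Sigma_*$ is a limit of points of $\mathcal F_{h\alpha}$, and each accumulation point in $\Omega$ of the sets $\mathcal F_{h\alpha}$ belongs to $\mathcal F_*$.

b) Suppose that $n=2$ and $q\ge0$, or that $n=3$ and $\Gamma_2=\emptyset$. Then there is $\alpha_0<\infty$ such that \eqref{pos} holds for every $\alpha_*\in[\alpha_0,\infty]$.
\end{theorem}

We first prove a uniform nondegeneracy estimate.

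\begin{lemma}\label{Lnd}
Assume \eqref{pos} and put $N_3=N_2+2$. Let $(h,\alpha)$ be near $(0,\alpha_*)$, with $h\ge0$. Let $x\in\Sigma_{h\alpha}$, $\dist(x,S)>\sigma/2$, and let $s>0$ satisfy $Ch\le s\le c$. Then $\{y\in\Omega:|y-x|<s\}$ contains a ball of radius $cs$ on which $u_{h\alpha}\ge cs^{N_3}$.
\end{lemma}

\begin{proof}
Let $h>0$, and take the nodes $x_s$ of Lemma \ref{Lchain} for a node of $D$ within distance $h$ of $x$. Fix a small admissible $s_*$ with $C_1s_*\le\sigma$. We claim that $v(x_{s_*})\ge c$.

Take the dyadic $r\in(s_*/2,s_*]$. Starting at $x_{s_*}$, apply Lemma \ref{Lmove} with this fixed $r$, and with $\lambda$ equal to the current value of $f$, as long as the distance to $S$ is at least $C_1r$. Lemmas \ref{LB} ii), \ref{Lkeyh} and \ref{LW} give $\kappa\tau r^4\le C$ at each step. So $\tau\le T$ for a fixed $T$, and the steps are allowed when $h$ is small. Each step multiplies $f$ by at least $1+c_T$, so their number is bounded. We end at a node $y$ with
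\[
\dist(y,S)<\sigma,\qquad\varrho(y)\ge c,\qquad v(y)\le Cv(x_{s_*}).
\]
By Lemma \ref{Lkeyh}, $v\le Cv(y)$ on a ball of fixed radius that lies in a fixed compact subset of $U$. On the other hand, $g_*\le0$, since replacing $g_*$ by $\min\{g_*,0\}$ does not increase the state. In $U$ we have $\Delta g_*=\kappa u_*>0$, so $-g_*\ge c$ on that compact set. Lemma \ref{Lconv} now proves the claim.

It follows that $v(x_s)\ge cs^{N_2}$ and $u(x_s)\ge cs^{N_3}$ for $Ch\le s\le s_*$. Lemma \ref{Lkeyh} gives the required ball, after replacing $s$ by a fixed multiple. Finally, by Lemma \ref{Lconv}, each point of $\Sigma_{0\alpha}$ is a limit of points of $\Sigma_{h\alpha}$. So the estimate passes to the limit $h\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TC}]
a) Put $e=\|u_{h\alpha}-u_*\|_H$, which tends to zero by Lemma \ref{Lconv}. Let $x$ belong to one of the two supports and have distance at least $s$ from the other, where $Ch\le s\le c$. If $\dist(x,S)>\sigma/2$, Lemma \ref{Lnd} gives $cs^{N_3+n/2}\le e$. Otherwise \eqref{pos} shows that the other support is $\Sigma_{h\alpha}$ and that $cs^{n/2}\le e$. Thus
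\[
\varepsilon:=d_H(\Sigma_{h\alpha},\Sigma_*)\le C\big(h+e^{1/(N_3+n/2)}\big).
\]

For small $t\ge0$ let $X_t=\{x\in\Omega\cap\Sigma_*:u_*(x)\le t\}$. This set does not meet $U$. By Lemma \ref{Lnd}, every ball of radius $s\in(Ct^{1/N_3},c)$ centred on $X_t$ contains a ball of radius $cs$ disjoint from $X_t$. So there is an integer $k$ such that, at these scales, every cube has among its $k^n$ equal subcubes one that misses $X_t$. Iterating, we find $\gamma'>0$ such that the $s$-neighbourhood of $X_t$ has measure at most $Cs^{\gamma'}$ for $t^{1/N_3}\le s\le1$.

The set $\Sigma_{h\alpha}\setminus\Sigma_*$ lies in the $\varepsilon$-neighbourhood of $X_0\cup\partial\Omega$. Up to a null set, $\Sigma_*\setminus\Sigma_{h\alpha}$ lies in $X_t\cup\{|u_*-u_{h\alpha}|>t\}$. Taking $t=\sqrt e$ and using Chebyshev's inequality, we obtain \eqref{rate}.

Every ball around a point of $\Omega\cap\partial\Sigma_*$ contains points of $\Sigma_*$ and points at positive distance from $\Sigma_*$. By \eqref{rate}, it eventually meets $\mathcal F_{h\alpha}$. Conversely, let $x\in\Omega$ be an accumulation point of the sets $\mathcal F_{h\alpha}$. Then $x\in\Sigma_*$. Suppose that $u_*(x)>0$. By \eqref{D1} and \eqref{sub}, $u$ and $v$ are uniformly bounded near $x$. So the nodal function $\phi=(u_*(x)/2-u)^+$ satisfies $\Delta_h\phi\ge-C$ near $x$, and it tends to zero there in $L^2$. By \eqref{sub}, $\phi\le Cr^2+o(1)$ on a ball of small radius $r$. Hence $u_{h\alpha}>0$ in a fixed neighbourhood of $x$, a contradiction. So $x\in\mathcal F_*$.

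b) In both cases $S=\overline\Gamma_1$. Put $z_\alpha=(b-u_{0\alpha})^+$. For bounded $0\le\phi\in V$, take $w=u_{0\alpha}+\phi\min\{z_\alpha/\varepsilon,1\}$ in \eqref{state} and let $\varepsilon\to0$. We get
\[
a(z_\alpha,\phi)\le(|g_{0\alpha}|,\phi)_H+(|q|,\phi)_Q .
\]
The local maximum principle \cite{St} gives, for small balls $B_r$ centred on $\overline\Gamma_1$ and uniformly for $\alpha\ge1$,
\[
\sup_{\Omega\cap B_r}z_\alpha\le C\big(r^{-n/2}\|z_\alpha\|_{L^2(\Omega\cap B_{2r})}+r^{1/2}\big).
\]
The subsolution $z_\infty$ vanishes on $\Gamma_1$. By the boundary estimate of De Giorgi and Stampacchia, it tends to zero uniformly at $\overline\Gamma_1$. Also $z_\alpha\to z_\infty$ in $H$. Choosing first $r$ small and then $\alpha_0$ large, we obtain $z_\alpha\le b/2$ near $\overline\Gamma_1$ for all $\alpha\ge\alpha_0$.
\end{proof}

\section{Conclusion}

The optimal control acts only within a distance of order $M^{1/4}$ from the data, and the lumped scheme reproduces this property. Under the assumptions of Theorem \ref{TC} b), and for $\alpha\ge\alpha_0$, the arrows of the diagram of \cite{OT} that end at a continuous problem also hold for the supports, in Hausdorff distance and in measure:
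\[
\begin{array}{ccc}
\Sigma_{0\alpha}&\xrightarrow{\quad\alpha\to\infty\quad}&\Sigma_{0\infty}\\[2mm]
{\scriptstyle h\to0}\ \Big\uparrow&\nearrow\ {\scriptstyle(h,\alpha)\to(0,\infty)}&\Big\uparrow\ {\scriptstyle h\to0}\\[2mm]
\Sigma_{h\alpha}&&\Sigma_{h\infty}
\end{array}
\]
We have not determined the best exponent in \eqref{rate}. For the scheme without lumping, we do not know whether Theorems \ref{TB} and \ref{TC} hold, nor whether the optimal control remains unique when (O1) and (O2) fail.

\begin{thebibliography}{99}
\small
\bibitem{AC} N.E. Aguilera, L.A. Caffarelli, Regularity results for discrete solutions of second order elliptic problems in the finite element method, Calcolo 23 (1986).
\bibitem{Al} G. Aleksanyan, Regularity of the free boundary in the biharmonic obstacle problem, arXiv:1603.06819.
\bibitem{Be} F. Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$, Comm. Partial Differential Equations 9 (1984).
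\bibitem{BT} M. Boukrouche, D.A. Tarzia, Convergence of distributed optimal control problems governed by elliptic variational inequalities, Comput. Optim. Appl. 53 (2012).
\bibitem{Br} H. Brezis, Solutions with compact support of variational inequalities, Russian Math. Surveys 29 (1974).
\bibitem{BC} F. Brezzi, L.A. Caffarelli, Convergence of the discrete free boundaries for finite element approximations, RAIRO Anal. Num\'er. 17 (1983).
\bibitem{CFMS} L.A. Caffarelli, E. Fabes, S. Mortola, S. Salsa, Boundary behavior of nonnegative solutions of elliptic operators in divergence form, Indiana Univ. Math. J. 30 (1981).
\bibitem{CF} L.A. Caffarelli, A. Friedman, The obstacle problem for the biharmonic operator, Ann. Scuola Norm. Sup. Pisa 6 (1979).
\bibitem{CW} C. Christof, G. Wachsmuth, On second-order optimality conditions for optimal control problems governed by the obstacle problem, arXiv:1906.09065.
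\bibitem{De} T. Delmotte, Parabolic Harnack inequality and estimates of Markov chains on graphs, Rev. Mat. Iberoamericana 15 (1999).
\bibitem{FWX} M. Fazly, J. Wei, X. Xu, A pointwise inequality for the fourth-order Lane--Emden equation, Anal. PDE 8 (2015).
\bibitem{KS} D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, 1980.
\bibitem{MT} C. Meyer, O. Thoma, A priori finite element error analysis for optimal control of the obstacle problem, SIAM J. Numer. Anal. 51 (2013).
\bibitem{Mi} F. Mignot, Contr\^ole dans les in\'equations variationnelles elliptiques, J. Funct. Anal. 22 (1976).
\bibitem{No} R.H. Nochetto, A note on the approximation of free boundaries by finite element methods, RAIRO Mod\'el. Math. Anal. Num\'er. 20 (1986).
\bibitem{OT} M.C. Olgu\'in, D.A. Tarzia, Numerical analysis of a family of optimal distributed control problems governed by an elliptic variational inequality, arXiv:1601.00012.
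\bibitem{Sta} G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices, Comput. Optim. Appl. 44 (2009).
\bibitem{St} G. Stampacchia, Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus, Ann. Inst. Fourier 15 (1965).
\end{thebibliography}

\end{document}
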